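\documentclass{article}

\usepackage[lined,ruled,vlined]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Ch}{\mathsf{C}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{On the Equivalence of Polynomial Multiplication\\ in Chebyshev and Monomial Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2010, Giorgi showed that a product of real polynomials of degree less than $n$ in Chebyshev basis can be computed with two such products in monomial basis and $O(n)$ further operations, and that the same holds with the bases exchanged. In this paper, we derive both directions from one identity, the rule $\re(uv)=\re u\re v-\im u\im v$ for complex numbers. The proof needs no formula for the coefficients of a product and no case distinction on their indices.
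\end{abstract}

\section{Introduction}

Chebyshev expansions are the usual way to represent polynomial approximations on an interval, whereas most fast multiplication algorithms expect their operands in monomial basis. It is thus natural to ask how far the cost of a product depends on the basis.

Several algorithms have been designed for the Chebyshev basis itself. Baszenski and Tasche \cite{BT97} gave a quadratic method and a quasi-linear one based on cosine transforms. Lima, Panario and Wang \cite{LPW10}, and then Akleylek, Cenk and \"Ozbudak \cite{ACO12}, worked on the operation counts in small degree. One may also change basis with the fast conversions of \cite{BSS10}. Giorgi \cite{Gio12} avoided these conversions and proved that each of the two multiplication problems reduces to two instances of the other, of the same size, with a linear overhead. His proof starts from an explicit formula for the coefficients of a Chebyshev product, and uses a different argument for each direction.

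In this work, we give a simpler proof of Giorgi's theorem. On the unit circle, a real polynomial in Chebyshev basis is the real part of the polynomial having the same coefficients in monomial basis. The two directions of the theorem then become
\[
\re u\re v=\tfrac12\re(uv+\bar uv)\qquad\text{and}\qquad \re(uv)=\re u\re v-\im u\im v .
\]
The first formula follows from the second, and the constant two is the number of products on each right-hand side. The first formula leads to Giorgi's own pair of monomial products, and we claim no novelty for that algorithm. Our point is that the converse needs no second idea, and that in each direction one formula delivers the whole product.

{\it Organization of the paper}. Section~\ref{sec:bases} fixes the cost model and reviews the earlier proof and related ideas. Section~\ref{sec:red} derives the two reductions and their costs, without using any result from the cited works. The equivalence theorem is stated in Section~\ref{sec:equiv}.

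\section{Polynomial Multiplication in the Two Bases}\label{sec:bases}

\subsection{The Two Problems}

The Chebyshev polynomial $T_k$ is determined by $T_k(\cos\theta)=\cos k\theta$. It has degree $k$, so $(T_k)_{k\ge0}$ is a basis of $\R[x]$. We say that a polynomial has \emph{size} $n$ if its degree is at most $d=n-1$. As in \cite{Gio12}, $M_{mon}$ and $M_{che}$ denote the problems of multiplying two real polynomials, with input and output in monomial basis and in Chebyshev basis respectively. We count arithmetic operations in $\R$, and write $\M(n)$ and $\Ch(n)$ for the costs in size $n$ of arbitrary algorithms for these problems.

\subsection{Previous Approaches}\label{sec:prev}

The proof in \cite{Gio12} rests on the formula of \cite{BT97} for the $k$-th coefficient of a Chebyshev product, which has three cases: $k=0$, $0<k<d$ and $k\ge d$. Its convolution sums are collected in one monomial product. The three remaining families of sums are reindexed, and matched with the coefficients of a second product after a correction for the constant terms. For the converse, the third case of the formula yields the upper half of a monomial product. The lower half is obtained separately, by reversing both operands.

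Our ingredients are classical. The correspondence between Chebyshev expansions and symmetric Laurent polynomials is recalled in \cite[Section~2.1]{BJM17}. Montgomery and Kruppa \cite{MK08} compute with such Laurent polynomials. As far as we recall, Kruppa's thesis \cite{Kru10} multiplies them by splitting each as $A(z)+A(1/z)$, which amounts to (\ref{eq:forward}) below. In signal processing, the separation of a convolution into cosine and sine parts underlies the transform methods of \cite{Mar94,RKS07}. Finally, our division by $\sin\theta$ is the usual passage between Chebyshev polynomials of the second and first kinds; see \cite[Section~2.3]{OT13}.

\section{Reductions Through Real Parts}\label{sec:red}

Let $z=e^{i\theta}$ and $x=\cos\theta$, with $\theta$ real. Two polynomials in $x$ that agree for all $\theta$ are equal, so we may compute with functions of $\theta$. Every Laurent polynomial with real coefficients satisfies
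\begin{equation}\label{eq:re}
\re\sum_k f_kz^k=\sum_k f_kT_{|k|}(x).
\end{equation}
In particular, \emph{the monomial coefficients of a polynomial $F(z)$ are the Chebyshev coefficients of $\re F$}. For $n\ge2$, the operands of our two problems can therefore be written
\[
A=\sum_{k=0}^d a_kz^k,\quad B=\sum_{k=0}^d b_kz^k
\qquad\text{and}\qquad
a=\re A=\sum_{k=0}^d a_kT_k,\quad b=\re B=\sum_{k=0}^d b_kT_k .
\]
The rule for multiplying complex numbers links the two products:
\begin{equation}\label{eq:main}
\re(AB)=ab-\im A\,\im B .
\end{equation}

\subsection{Reduction To Monomial Basis}

Replacing $A$ by its conjugate $\bar A$ in (\ref{eq:main}) keeps $a$ and changes the sign of $\im A$. Adding the two equations gives
\begin{equation}\label{eq:forward}
ab=\tfrac12\re(AB+\bar AB).
\end{equation}
Here $\bar A=A(1/z)=z^{-d}\tilde A$, where $\tilde A=\sum_{k=0}^d a_{d-k}z^k$. So the right-hand side consists of two monomial products of size $n$, followed by (\ref{eq:re}). This is Algorithm~\ref{alg:che}.

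\begin{algorithm}[!ht]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\DontPrintSemicolon
\caption{{\tt Chebyshev-via-Monomial}}\label{alg:che}
\Input{$a,b$ of size $n$ in Chebyshev basis.}
\Output{$ab$ in Chebyshev basis.}
compute $F:=A\cdot(B/2)$ and $G:=\tilde A\cdot(B/2)$ in monomial basis\;
return $\re(F+z^{-d}G)$, computed by (\ref{eq:re})\;
\end{algorithm}

\subsection{Reduction To Chebyshev Basis}

To compute $AB$ is to compute the Chebyshev coefficients of $\re(AB)$, so we only have to evaluate the right-hand side of (\ref{eq:main}). The addition formulas give, for $k\ge0$,
\begin{align}
\sin(k+1)\theta&=\sin(k-1)\theta+2T_k\sin\theta,\label{eq:sin}\\
xT_k&=\tfrac12\big(T_{k+1}+T_{|k-1|}\big).\label{eq:cos}
\end{align}
In $\im A=\sum_{k=1}^d a_k\sin k\theta$, eliminate $\sin d\theta,\dots,\sin2\theta$ in this order by (\ref{eq:sin}). This leaves $\im A=p\sin\theta$, where $p$ is a polynomial of size $n-1$ expressed in Chebyshev basis. Likewise $\im B=q\sin\theta$, and (\ref{eq:main}) reads
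\begin{equation}\label{eq:back}
\re(AB)=ab-(1-x^2)\,pq .
\end{equation}
The right-hand side consists of two Chebyshev products, followed by (\ref{eq:cos}). This is Algorithm~\ref{alg:mon}.

\begin{algorithm}[!ht]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\DontPrintSemicolon
\caption{{\tt Monomial-via-Chebyshev}}\label{alg:mon}
\Input{$A,B$ of size $n$ in monomial basis.}
\Output{$AB$ in monomial basis.}
compute $p:=\im A/\sin\theta$ and $q:=\im B/\sin\theta$ by (\ref{eq:sin})\;
compute $f:=ab$ and $g:=pq$ in Chebyshev basis\;
return the Chebyshev coefficients of $f-g+x(xg)$, computed by (\ref{eq:cos})\;
\end{algorithm}

\subsection{Complexity Analysis}\label{sec:cost}

Outside its two products, Algorithm~\ref{alg:che} halves the $n$ coefficients of $B$ and adds each of the $2n-1$ coefficients of $G$ to one coefficient of $F$. Its cost is $2\M(n)+3n-1$.

In Algorithm~\ref{alg:mon}, each of the $2(n-2)$ eliminations takes one doubling and at most one addition. By (\ref{eq:cos}), a multiplication by $x$ takes one halving and at most two additions per coefficient. All the polynomials involved have size at most $2n-1$. Padding $p$ and $q$ to size $n$, we obtain the cost $2\Ch(n)+O(n)$.

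\subsection{Comparison With the Earlier Reductions}

Giorgi writes the constant term of an expansion as $a_0/2$. With that convention, Algorithm~\ref{alg:che} must also halve $a_0$, divide $b_0$ by four instead of two, and double the constant term of the result. Its cost becomes $2\M(n)+3n+1$, which for $n\ge4$ is at most the $2\M(n)+4n-3$ of \cite{Gio12}. In the other direction, Giorgi's reduction only moves and rescales coefficients, so its linear term is smaller than ours, whereas our second product can be done in size $n-1$.

\section{Equivalence of the Two Problems}\label{sec:equiv}

We have now obtained Giorgi's theorem, which we state with its constants spelled out.

\begin{thm}[Giorgi \cite{Gio12}]\label{thm:main}
Over $\R$, the problems $M_{mon}$ and $M_{che}$ reduce to each other in linear time with constant two. More precisely, for every $n\ge1$, an instance of size $n$ of either problem can be solved with at most two instances of size $n$ of the other, together with $O(n)$ additions, subtractions and multiplications by constants.
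\end{thm}

\begin{proof}
For $n=1$ the two problems coincide. For $n\ge2$, Algorithms~\ref{alg:che} and~\ref{alg:mon} are correct by (\ref{eq:forward}) and (\ref{eq:back}), and their operations are counted in Section~\ref{sec:cost}.
\end{proof}

\begin{remark}
The theorem holds over any commutative ring in which $2$ is invertible. Indeed, the $T_k$ form a basis of $\Z[1/2][x]$, and the correctness of each algorithm is a list of polynomial identities in the $a_k$ and $b_k$ with coefficients in $\Z[1/2]$. Being true for all real values, these identities are true formally.
\end{remark}

\begin{remark}
Keeping the imaginary part as well, one gets a monomial product of size $2n-1$ from three Chebyshev products of size $n$ and $O(n)$ operations. Multiply the operands by $z^{-d}$, so that $A$ and $B$ have exponents in $[-d,d]$. Then $a=\re A$ still has size $n$, and $\im A=\sum_{k=1}^d(a_k-a_{-k})\sin k\theta$ gives $p$ as before. The same applies to $b$ and $q$. Now (\ref{eq:back}) gives $\re(AB)$, and Karatsuba's trick gives
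\[
\im(AB)=\big((a+p)(b+q)-ab-pq\big)\sin\theta,
\]
which (\ref{eq:sin}) expands in sines. Writing $AB=\sum h_kz^k$, we thus know $h_0$ and all the $h_k\pm h_{-k}$, hence $AB$.
\end{remark}

\section{Conclusion}

Both halves of the equivalence between Chebyshev and monomial multiplication come from the formula for the real part of a product. Read as it stands, it computes a monomial product from two Chebyshev products. Added to the same formula for $\bar AB$, it computes a Chebyshev product from two monomial products. Our statements concern exact arithmetic, and we have not studied the behavior of Algorithm~\ref{alg:mon} in floating point.

\end{document}
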